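\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}

\title{Quantum Simulation of Mergeable Summaries:\\ Near-Quadratic Query Speedups for Small Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many estimators reduce their data to a short summary that is built by repeated merging. We show that they admit a near-quadratic quantum speedup in query complexity, given purified access to the data. Consider a balanced binary tree with $S$ leaves. Each leaf receives an independent sample of a distribution or a copy of a mixed state, each edge carries $M$ qubits, and nodes on the same level apply the same, otherwise arbitrary, rule. We prepare the output of the root to any fixed error with $\sqrt S\,(M\log S)^{O(\log\log S)}$ queries, and with $S^{1/2+o(1)}$ queries whenever $M=S^{o(1)}$. For linear sketches of classical data over an abelian group of order at most $2^M$, a two-stage procedure uses $\widetilde O(M\sqrt S)$ queries. The bounds do not depend on the alphabet size or on the purification, and the exponent $1/2$ is optimal. Consequently, sample-to-query lifting gives the correct exponent for every decision problem that has a nearly sample-optimal summary of this kind with $M=S^{o(1)}$. We do not bound time or space.
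\end{abstract}

\section{Introduction}

A central question about quantum algorithms for statistics is when $S$ samples can be replaced by about $\sqrt S$ queries to a unitary that generates the data. For decision problems, sample-to-query lifting~\cite{WZ,TWZ} shows that no larger saving is possible. The query complexity $\mathsf Q$ and the sample complexity $\mathsf S$ always satisfy
\begin{equation}\label{eq:lifting}
\mathsf Q=\Omega(\sqrt{\mathsf S}).
\end{equation}
This one inequality supplies lower bounds for dozens of problems~\cite{CWZ}.

Matching upper bounds have been found one problem at a time, for instance for means~\cite{KO}, probability vectors~\cite{vA} and power sums~\cite{WZL,CGLWW}. Gao, Xiong and Li~\cite{GXL} attain Eq.~\eqref{eq:lifting}, up to logarithms, for Tsallis entropy of order $q\le\frac12$. For $\frac12<q<1$, they build a reference vector once and reuse it throughout a mean estimation routine. They point to the need for a stronger reusable primitive, and ask which other problems their approach can handle.

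Some restriction on the problem is necessary. The collision problem has $\mathsf S=\Theta(n^{1/2})$ and $\mathsf Q=\Omega(n^{1/3})$~\cite{AS}, and surjectivity has no polynomial speedup at all~\cite{BM}. We therefore ask:
\begin{center}
\emph{Which property of a sample-based algorithm guarantees a quadratic quantum speedup?}
\end{center}
We show that having a small \emph{mergeable summary}~\cite{ACHPWY} is enough, up to a subpolynomial factor. The merging rules and the final decoder need not be linear or smooth, and they may be quantum.

\subsection{Main results}

The input is a unitary $U$ such that $U\ket0$ purifies an unknown finite-dimensional state $\rho$. We count calls to $U$ and $U^\dagger$, which may be controlled. All other operations are free. A distribution $P$ on $[n]$, given by $U_P\ket0=\sum_i\sqrt{p_i}\ket{\phi_i}\ket i$ with arbitrary unit vectors $\ket{\phi_i}$, is the case $\rho=\operatorname{diag}(P)$: it suffices to copy the label into a new register.

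\begin{definition}[Merge tree]\label{def:tree}
A \emph{merge tree} of width $M\ge1$ with $S=2^h\ge4$ leaves consists of a channel $\mathcal N_0$ from the data register to $M$ qubits and channels $\mathcal N_1,\dots,\mathcal N_h$ from $2M$ qubits to $M$ qubits. Its output on $\rho$ is $\sigma_h$, where
\[
\sigma_0=\mathcal N_0(\rho),\qquad \sigma_j=\mathcal N_j(\sigma_{j-1}\otimes\sigma_{j-1}).
\]
\end{definition}

Randomized classical rules are special channels. Shared randomness, such as a hash function, can be drawn in advance and does not count toward $M$.

\paragraph{Near-optimal simulation of merge trees.}
\begin{theorem}[Merge trees]\label{thm:tree}
There is an absolute constant $C$ with the following property. For every merge tree of width $M$ with $S$ leaves, every integer $\ell\ge0$ and every $0<\delta<1$, a quantum algorithm prepares $\sigma_h$ to trace distance $\delta$ using
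\[
O\!\left(\delta^{-2}\,(CM\log S)^{\ell/2}\,S^{\frac12+2^{-\ell-1}}\right)
\]
queries. For fixed $\delta$, suitable choices of $\ell$ give $\sqrt S\,(M\log S)^{O(\log\log S)}$ queries, and $S^{1/2+o(1)}$ queries if $M=S^{o(1)}$.
\end{theorem}

Together with Eq.~\eqref{eq:lifting}, proved in~\cite[Theorem 1.5]{TWZ} for algorithms that work with every purification, this gives a converse to lifting.

\begin{corollary}\label{cor:converse}
Suppose that a promise decision problem on distributions or states has sample complexity $\mathsf S\to\infty$. If it can be solved with error $\frac14$ by measuring the output of a merge tree with $\mathsf S^{1+o(1)}$ leaves and width $\mathsf S^{o(1)}$, then $\mathsf Q=\mathsf S^{1/2+o(1)}$.
\end{corollary}

Theorem~\ref{thm:tree} also covers every deterministic $M$-bit streaming algorithm whose output does not depend on the order of its input (Corollary~\ref{cor:sym}).

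\paragraph{Improved simulation of linear sketches.}
A \emph{linear sketch} of width $M\ge1$ is a map $\kappa:[n]\to G$ into an abelian group with $|G|\le2^M$. Its output is $\kappa(i_1)+\dots+\kappa(i_S)$ for independent $i_1,\dots,i_S\sim P$.

\begin{theorem}[Linear sketches]\label{thm:linear}
For every linear sketch of width $M$, every $S\ge2$ and every $0<\delta<1$, a quantum algorithm samples the output of the sketch to total variation distance $\delta$ using $\widetilde O(\delta^{-3}M\sqrt S)$ queries to $U_P$ and $U_P^\dagger$.
\end{theorem}

Thus every linear sketch of polylogarithmic width has a quadratic speedup up to logarithms. Table~\ref{tab} compares these bounds with a worst-case lower bound. The exponent of $S$ is settled for $M=S^{o(1)}$. We do not determine the optimal dependence on $M$.

\begin{table}[htbp]
\centering
\caption{Queries needed to simulate a summary of $S$ samples and width $M$ to a small fixed error. The lower bound assumes $\log_2(S+1)\le M\le S$.}\label{tab}
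\medskip
\begin{tabular}{lccc}
\hline
& Direct simulation & This work & Lower bound (Prop.~\ref{prop:lower})\\
\hline
\rule{0pt}{14pt}Merge trees & $S$ & $\sqrt S\,(M\log S)^{O(\log\log S)}$ & $\Omega(\sqrt{SM}/\log S)$\\[3pt]
Linear sketches & $S$ & $\widetilde O(M\sqrt S)$ & $\Omega(\sqrt{SM}/\log S)$\\[3pt]
\hline
\end{tabular}
\end{table}

\subsection{Techniques overview}

\subsubsection{Proof techniques for merge trees}

\paragraph{A reusable reference.}
Our reference is a pool of copies of $\psi=U\ket0$. An $M$-qubit summary of $b$ copies can be extracted from a pool of $2b$ copies so that only $O(M)$ of them are damaged on average. Repairing the pool costs $O(\sqrt{bM})$ queries. This alone gives no speedup, because the pool for the root would cost $2S$ queries to prepare.

\paragraph{Summaries as new oracles.}
We therefore let pools of summaries take the place of pools of samples. To repair such a pool, we must recognize a purified summary as well as generate it. The key step, Lemma~\ref{lem:repair}(b), shows that a compressed purification of the summary serves as a new input oracle, at cost $O(\sqrt{bM\log(2b)})$ relative to the old one. The statement is exact, so it can be iterated without accumulating errors.

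A pool of about $\sqrt S$ samples covers the bottom half of the levels. A pool of about $S^{1/4}$ summaries, each of cost about $S^{1/4}$, covers the next quarter, and so on. We reach the root after about $\log_2\log_2S$ pools.

\subsubsection{Proof techniques for linear sketches}

Here the reference is classical, as in~\cite{GXL}. The first stage learns, scale by scale, how much each character of $G$ varies on the data. The second stage initializes an accumulator in a superposition that one more sample barely changes. Adding a sample then costs only $O(M/\sqrt S)$ queries on average. A single entropy inequality bounds the cost of both stages and shows that the initial superposition hardly affects the output.

\subsection{Related work}

The closest results are quadratic speedups for particular summaries: scalar means~\cite{KO}, vector means~\cite{CHJ}, and histograms to a prescribed accuracy~\cite{vA,GXL}. Super-replication of unitaries~\cite{CYH} also gives a quadratic gain, but its cost depends on the dimension of $U$. We know of no published speedup for all linear sketches or all merge trees. Lifting~\cite{WZ,TWZ} and quantum oracle sketching~\cite{Zhao} go in the opposite direction and simulate queries by samples.

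We borrow several ideas. Our costs are relative $\gamma_2$-norms, due to Belovs~\cite{Bel}, and Lemma~\ref{lem:convert} is the construction of Belovs and Yolcu~\cite{BY}. The compression map follows Zhandry~\cite{Zha}. Chen, O'Donnell, Pelecanos and Wright~\cite{COPW} measure damage by the number of excited copies in their work on shadow tomography. Protecting data for reuse underlies gentle measurement~\cite{AR} and subsampling in adaptive data analysis~\cite{Bla}. Restoring a measured state with an oracle goes back to~\cite{Far}. Section~\ref{sec:linear} uses a standard entropy argument for random walks (see~\cite{BDKY}) and sensitivity sampling~\cite{LS}. Related sampling methods appear in Cayley graph sparsification~\cite{BKLM} and quantum graph sparsification~\cite{AdW}.

\section{Preliminaries}

\subsection{Notations}

The notation $\widetilde O$ hides factors polylogarithmic in $S$ and $1/\delta$. Inner products are linear in the second argument, and identity tensor factors are often omitted.

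Fix a set of possible oracles $U$ on a common space. A \emph{family} assigns to each $U$ a vector or an operator $A_U$, in finite-dimensional spaces that do not depend on $U$. A \emph{kernel} assigns an operator $K(U,U')$ to each pair of oracles. We write $A=A_U$ and $A'=A_{U'}$, and call an object \emph{fixed} if it does not depend on the oracle. Vectors are regarded as operators with domain $\C$.

\subsection{Quantum subroutines}

\begin{lemma}[Amplitude estimation and amplification~\cite{BHMT}]\label{lem:ae}
Suppose that a unitary procedure accepts with probability $a\ge\tau$, where $\tau$ is known. Then $a$ can be estimated to relative error $\frac18$ with $O(\tau^{-1/2}\log\frac1\beta)$ calls to the procedure and its inverse. Given such an estimate, an output conditioned on acceptance can be sampled with $O(a^{-1/2}\log\frac1\beta)$ calls. Each task fails with probability at most $\beta$, for any $0<\beta<\frac12$.
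\end{lemma}

Let $O_U=\left(\begin{smallmatrix}0&U\\U^\dagger&0\end{smallmatrix}\right)$. This is a Hermitian unitary that costs two queries.

\begin{definition}[Cost of a kernel]
Let $\gamma_0(K)$ be the infimum of $\sup_U\|A_U\|\cdot\sup_U\|B_U\|$ over all factorizations
\[
K=A\,\bigl((O-O')\otimes I\bigr)\,B'.
\]
A \emph{cost function} is a map $\gamma(K)=\gamma_0(\ip{\pi}{\pi'}K)$, where $\pi$ is a family of unit vectors.
\end{definition}

The family $\pi$ represents a reference state that has already been prepared. Note that $\gamma_0(U\ket0-U'\ket0)\le1$.

\begin{lemma}[Rules for costs]\label{lem:rules}
Every cost function satisfies
\begin{equation}\label{eq:rule}
\gamma\Bigl(\sum_jA_j(K_j\otimes I)B_j'\Bigr)\le
\sup_U\Bigl\|\sum_jA_jA_j^\dagger\Bigr\|^{1/2}\cdot\max_j\gamma(K_j)\cdot\sup_U\Bigl\|\sum_jB_j^\dagger B_j\Bigr\|^{1/2}.
\end{equation}
It also satisfies the triangle inequality, is unchanged when $K(U,U')$ is replaced by $K(U',U)^\dagger$, and does not increase when $K$ is multiplied by $\ip\theta{\theta'}$ for a family $\theta$ of unit vectors.
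\end{lemma}
\begin{proof}
Factor $\ip\pi{\pi'}K_j=X_j((O-O')\otimes I)Y_j'$ with $\|X_j\|\le1$ and $\sup_U\|Y_j\|$ arbitrarily close to $\gamma(K_j)$. The row with blocks $A_jX_j$ and the column with blocks $Y_jB_j$ give Eq.~\eqref{eq:rule}. For the triangle inequality, apply it to $K_j/t_j$ with $A_j=B_j=\sqrt{t_j}$, where $t_j>\gamma(K_j)$. The next claim follows by taking the adjoint of a factorization. The last is Eq.~\eqref{eq:rule} with $A=I\otimes\theta^\dagger$ and $B=I\otimes\theta$.
\end{proof}

\begin{lemma}[From costs to algorithms~\cite{BY}]\label{lem:convert}
Let $\theta$ be a family of unit vectors with $\gamma_0(1-\ip\theta{\theta'})\le\Gamma$. Then $\theta_U$ can be prepared to trace distance $\delta$ with $O((\Gamma+1)/\delta^2)$ queries.
\end{lemma}
\begin{proof}
Write $K=1-\ip\theta{\theta'}=a^\dagger(O-O')b'$ with $\|a\|^2,\|b\|^2\le\Gamma+1$. Put $u=Oa$ and $\Delta=I-OO'$. Then $K=\ip u{\Delta b'}$. Since $K(U,U')=\overline{K(U',U)}$, also $K=\ip b{\Delta u'}$. Every family $x$ satisfies $\ip{Ox}{\Delta O'x'}=-\ip x{\Delta x'}$. Hence $v=\frac12\bigl((u+b)\oplus O(u-b)\bigr)$ satisfies $\|v\|^2\le\Gamma+1$ and $K=\ip v{\Delta v'}$, that is,
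\[
1+\ip{Ov}{O'v'}=\ip\theta{\theta'}+\ip v{v'}.
\]
Let $e$ be a fixed unit vector. By this equality of inner products, a fixed unitary maps $e\oplus Ov$ to $\theta\oplus v$ for every $U$.

Start with $T^{-1/2}(e^{\oplus T}\oplus v)$. For $t=1,\dots,T$, apply $O$ to the last summand, and then apply the fixed unitary to the $t$-th and last summands. The result is $T^{-1/2}(\theta^{\oplus T}\oplus v)$. If we start without $v$, the same circuit ends within $2\|v\|/\sqrt T$ of $T^{-1/2}\sum_t\ket t\otimes\theta$. Take $T=\lceil4(\Gamma+1)/\delta^2\rceil$.
\end{proof}

\section{Compression and repair}

Let $\psi$ be a family of unit vectors in $\cH$, and write
\[
c=\ip\psi{\psi'},\qquad \Pi=\psi\psi^\dagger,\qquad Q=I-\Pi,\qquad W=\ket\bot\psi^\dagger+Q.
\]
The isometry $W:\cH\to\cH\oplus\C\ket\bot$ replaces $\psi$ by a blank symbol. Let $E$ be the projector onto the summand $\cH$, so that $EW=WQ$. Subscripts indicate the registers on which an operator acts. The \emph{damage} of a unit vector $\Xi\in\cH^{\otimes N}\otimes\mathcal R$ is $\sum_{j=1}^N\|Q_j\Xi\|^2$.

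\begin{lemma}[Repair]\label{lem:repair}
Let $\gamma$ be a cost function with $\gamma(\psi-\psi')\le\lambda$. Let $\Xi$ be a family of unit vectors in $\cH^{\otimes N}\otimes\mathcal R$ with damage at most $k$, and put $\phi=W^{\otimes N}\Xi$.
\begin{enumerate}
\item[(a)] We have $\gamma\bigl(\ip\Xi{\Xi'}-c^N\ip\phi{\phi'}\bigr)\le8\lambda\sqrt{Nk}$.
\item[(b)] If $\Xi=V\psi^{\otimes N}$ for a fixed isometry $V$, then
\[
\gamma\bigl(c^N(\phi-\phi')\bigr)\le9\lambda\sqrt{N(1+k)(1+\ln N)}.
\]
\end{enumerate}
\end{lemma}

Part (a) bounds the cost of converting $\Xi$ into $\psi^{\otimes N}\otimes\phi$. The conclusion of part (b) has the same form as the hypothesis on $\psi$, which permits recursion.

\begin{proof}
\textbf{One register.} Let $\Delta=cW'-W=(c-1)W'+(W'-W)$. We have $c-1=\psi^\dagger(\psi'-\psi)$ and
\[
W'-W=\ket\bot(\psi'-\psi)^\dagger-(\psi'-\psi)\psi'^\dagger-\psi(\psi'-\psi)^\dagger.
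\]
Lemma~\ref{lem:rules} gives $\gamma(\Delta)\le4\lambda$. Moreover $\bra\bot\Delta\psi'=c-c=0$, so
\[
\Delta=\Delta Q'+E\Delta\Pi'.
\]

\textbf{Telescoping.} Let $K_j=c^{j-1}\Delta_j$, which also has cost at most $4\lambda$. Expanding $(cW')^{\otimes N}-W^{\otimes N}$ one register at a time gives
\begin{equation}\label{eq:telescope}
c^N\phi'-W^{\otimes N}\Xi'
=\underbrace{\sum_jW_{>j}\,K_j\,W'_{<j}Q_j'\Xi'}_{\Sigma_1}
+\underbrace{\sum_jE_jW_{>j}\,K_j\,W'_{<j}\Pi_j'\Xi'}_{\Sigma_2}.
\end{equation}
Apply Eq.~\eqref{eq:rule} with $A_j=W_{>j}$ and $B_j=W_{<j}Q_j\Xi$. Since $\sum_j\|B_j\|^2\le k$, we get $\gamma(\Sigma_1)\le4\lambda\sqrt{Nk}$.

\textbf{Part (a).} Multiply Eq.~\eqref{eq:telescope} on the left by $\phi^\dagger$. The left side becomes $c^N\ip\phi{\phi'}-\ip\Xi{\Xi'}$, and $\gamma(\phi^\dagger\Sigma_1)\le\gamma(\Sigma_1)$. For $\phi^\dagger\Sigma_2$, take $A_j=\phi^\dagger E_jW_{>j}$ and $B_j=W_{<j}\Pi_j\Xi$. Then $\sum_j\|A_j\|^2\le\sum_j\|E_j\phi\|^2\le k$ and $\sum_j\|B_j\|^2\le N$. This term therefore also costs at most $4\lambda\sqrt{Nk}$.

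\textbf{Part (b).} We now need to bound $\Sigma_2$ without the factor $\phi^\dagger$. We weight each nonblank register by its rank. Let $L_j=I+\sum_{i<j}E_i$, which acts only on registers before $j$, and take
\[
A_j=L_j^{-1/2}E_jW_{>j},\qquad B_j=L_j^{1/2}W_{<j}\Pi_j\Xi.
\]
Then $\Sigma_2=\sum_jA_jK_jB_j'$ and $\|B_j\|^2\le1+k$. On the subspace with exactly $r$ nonblank registers, $\sum_jL_j^{-1}E_j$ equals $1+\frac12+\dots+\frac1r$. Hence $\sum_jA_jA_j^\dagger\le\sum_jL_j^{-1}E_j\le1+\ln N$, and
\[
\gamma(\Sigma_2)\le4\lambda\sqrt{N(1+k)(1+\ln N)}.
\]
Finally, $c^N(\phi'-\phi)=\Sigma_1+\Sigma_2+W^{\otimes N}V\Sigma_3$, where
\[
\Sigma_3=\psi'^{\otimes N}-c^N\psi^{\otimes N}=\sum_j\Pi_{<j}Q_j\,(\psi'-\psi)_j\,\psi'^{\otimes(N-1)}.
\]
Here $(\psi'-\psi)_j$ inserts that vector in position $j$, and we used $\Pi\psi'=c\psi$ and $Q\psi=0$. The projectors $\Pi_{<j}Q_j$ are mutually orthogonal, so Eq.~\eqref{eq:rule} gives $\gamma(\Sigma_3)\le\lambda\sqrt N$. Adding the three bounds proves (b).
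\end{proof}

\section{A near-optimal simulator for merge trees}

\subsection{Extracting a summary with little damage}

For a positive semidefinite matrix $Y$ on $\mathcal K$, define $R(Y):\mathcal K\to\mathcal K\otimes L^2(0,\infty)$ by
\[
(R(Y)\xi)(s)=Y(Y+s)^{-1}\xi.
\]
Since $\int_0^\infty y^2(y+s)^{-2}\,ds=y$, we have $R(Y)^\dagger R(Y)=Y$. We use this substitute for the square root because of the following inequality.

\begin{lemma}\label{lem:operator}
If $Y_1,\dots,Y_N$ are positive semidefinite with mean $Y$, then
\[
\sum_j\bigl(R(Y_j)-R(Y)\bigr)^\dagger\bigl(R(Y_j)-R(Y)\bigr)\le\sum_j\bigl(Y_j\ln Y_j-Y\ln Y\bigr).
\]
\end{lemma}
\begin{proof}
Fix $s>0$ and put $Z=(Y+s)^{-1}$, $Z_j=(Y_j+s)^{-1}$ and $D_j=Y_j-Y$. Then $Y_jZ_j-YZ=s(Z-Z_j)=sZ_jD_jZ$. Since $sZ_j\le I$,
\[
(Y_jZ_j-YZ)^\dagger(Y_jZ_j-YZ)\le s\,ZD_jZ_jD_jZ.
\]
The resolvent identity $Z_j=Z-ZD_jZ+ZD_jZ_jD_jZ$ and $\sum_jD_j=0$ show that the right sides sum to $s\sum_j(Z_j-Z)$. Integrate over $s$ and use
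\[
y\ln y=\int_0^\infty\Bigl(\frac y{1+s}-1+\frac s{y+s}\Bigr)ds.
\]
The terms that are affine in $y$ cancel, which gives the claim.
\end{proof}

\begin{lemma}[Low-damage implementation]\label{lem:damage}
Let $\mathcal N$ be a channel from $\cH^{\otimes b}$ to $\C^d$. There is an isometry $V:\cH^{\otimes2b}\to\cH^{\otimes2b}\otimes\mathcal R\otimes\C^d$, with $\mathcal R$ finite-dimensional, such that the following holds for every unit vector $\psi$. The vector $V\psi^{\otimes2b}$ has damage at most $4\ln d$, and its last register is in the state $\mathcal N((\psi\psi^\dagger)^{\otimes b})$.
\end{lemma}
\begin{proof}
\textbf{Construction.} Write a Stinespring isometry of $\mathcal N$ as $\sum_{z=1}^dX_z\otimes\ket z$, and let
\[
J=\sum_{z,w}X_z^\dagger X_w\otimes\ket z\bra w.
\]
Then $\operatorname{Tr}_{\C^d}J=I$, and $0\le J\le dI$ because $\|X_z\|\le1$. For $b\le N\le2b$, let $J_N$ be the average of $J$ over all placements of its $b$ inputs on distinct registers in $[N]$. This is an operator on $\cH^{\otimes2b}\otimes\C^d$ with the same two properties. With $\Omega=\sum_z\ket z\ket z$, define
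\[
V_N\eta=(R(J_N)\otimes I_d)(\eta\otimes\Omega),\qquad V=\frac1{\sqrt b}\sum_{N=b+1}^{2b}\ket N\otimes V_N.
\]
The second half of $\Omega$ is the output register. Its first half, the label $N$ and the variable $s$ form $\mathcal R$. Only finitely many functions $s\mapsto y/(y+s)$ occur, so $\mathcal R$ can be taken finite-dimensional.

The partial trace condition makes each $V_N$ an isometry. On input $\psi^{\otimes2b}$, the $(w,z)$ entry of its output state is
\[
\ip{\psi^{\otimes2b}\otimes z}{J_N(\psi^{\otimes2b}\otimes w)}=\ip{X_z\psi^{\otimes b}}{X_w\psi^{\otimes b}},
\]
as required.

\textbf{Damage.} Put $\xi=\psi^{\otimes2b}\otimes\Omega$ and $\Phi_N=\ip\xi{(J_N\ln J_N)\xi}$. We have $\|\xi\|^2=d$ and $\ip\xi{J_N\xi}=1$. On $[0,d]$,
\[
y(1-\ln d)-\tfrac1d\le y\ln y\le y\ln d,
\]
where the lower bound is the tangent at $1/d$. Hence $|\Phi_N|\le\ln d$.

For $N>b$ and $j\le N$, let $J_{N,j}$ be the average over placements in $[N]\setminus\{j\}$. These $N$ operators have mean $J_N$. Each acts trivially on its register $j$, so $Q_jR(J_{N,j})\xi=0$. Registers beyond $N$ are untouched by $V_N$. By Lemma~\ref{lem:operator} and the permutation symmetry of $\xi$,
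\[
\sum_{j=1}^{2b}\|Q_jV_N\psi^{\otimes2b}\|^2\le\sum_{j=1}^N\|(R(J_N)-R(J_{N,j}))\xi\|^2\le N(\Phi_{N-1}-\Phi_N).
\]
In particular, these differences are nonnegative. Using $N\le2b$ and averaging over $N$, the damage of $V\psi^{\otimes2b}$ is at most $2(\Phi_b-\Phi_{2b})\le4\ln d$.
\end{proof}

\subsection{Main algorithm}

Set $h_0=h$, $h_{i+1}=\lfloor h_i/2\rfloor$ and $b_i=2^{h_i-h_{i+1}}$. We define families $\psi_i$ such that $\psi_i$ purifies $\sigma_{h-h_i}$ on a designated $M$-qubit register.

Let $\psi_0$ be a Stinespring isometry of $\mathcal N_0$ applied to $U\ket0$. Given $\psi_i$, the next $h_i-h_{i+1}$ levels of the tree form a fixed channel that maps $\psi_i^{\otimes b_i}$ to $\sigma_{h-h_{i+1}}$. Let $V^{(i)}$ be its isometry from Lemma~\ref{lem:damage}, let $W^{(i)}$ be the compression map of $\psi_i$, and set
\begin{equation}\label{eq:recursion}
\psi_{i+1}=(W^{(i)})^{\otimes2b_i}\,V^{(i)}\,\psi_i^{\otimes2b_i}.
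\end{equation}
Compression is an isometry and does not act on the output register, so $\psi_{i+1}$ purifies $\sigma_{h-h_{i+1}}$.

\begin{algorithm}[htbp]
\caption{Simulation of a merge tree}\label{alg:tree}
\begin{algorithmic}[1]
\REQUIRE Purified access $U$, a merge tree, and parameters $\ell,\delta$.
\STATE Define the families $\psi_0,\dots,\psi_\ell$ as above. This uses no queries.
\STATE Use Lemma~\ref{lem:convert} to prepare $\theta=\bigl(\bigotimes_{i<\ell}\psi_i^{\otimes2b_i}\bigr)\otimes\psi_\ell^{\otimes2^{h_\ell}}$ to trace distance $\delta$.
\STATE Apply the top $h_\ell$ levels of the tree to the summaries in the last $2^{h_\ell}$ factors.
\RETURN the summary at the root.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and query complexity}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
\textbf{Correctness.} On the exact state $\theta$, Algorithm~\ref{alg:tree} outputs $\sigma_h$. Channels do not increase trace distance, so its error is at most $\delta$.

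\textbf{Cost of a summary.} Let $c_i=\ip{\psi_i}{\psi_i'}$, $\omega_i=\prod_{j<i}c_j^{2b_j}$ and $\gamma_i(K)=\gamma_0(\omega_iK)$. Each $\gamma_i$ is a cost function. Put $\Lambda=9\sqrt{2(1+3M)(1+\ln2S)}$. We claim that
\begin{equation}\label{eq:lambda}
\gamma_i(\psi_i-\psi_i')\le\lambda_i:=\Lambda^i\,2^{(h-h_i)/2}.
\end{equation}
For $i=0$, this follows from $\gamma_0(U\ket0-U'\ket0)\le1$. For the inductive step, apply Lemma~\ref{lem:repair}(b) to Eq.~\eqref{eq:recursion} with $\gamma=\gamma_i$, $N=2b_i\le2S$ and $k=4M\ln2\le3M$. It gives
\[
\gamma_{i+1}(\psi_{i+1}-\psi_{i+1}')=\gamma_i\bigl(c_i^{2b_i}(\psi_{i+1}-\psi'_{i+1})\bigr)\le\Lambda\sqrt{b_i}\,\lambda_i=\lambda_{i+1}.
\]

\textbf{Query complexity.} Since $1-c_i^N=\sum_{t=0}^{N-1}c_i^t\,\psi_i^\dagger(\psi_i-\psi_i')$, Eq.~\eqref{eq:lambda} implies $\gamma_i(1-c_i^N)\le N\lambda_i$. Also,
\[
1-\ip\theta{\theta'}=\sum_{i<\ell}\omega_i\bigl(1-c_i^{2b_i}\bigr)+\omega_\ell\bigl(1-c_\ell^{2^{h_\ell}}\bigr).
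\]
Using $b_i\le\sqrt2\cdot2^{h_i/2}$, $h_\ell\le h2^{-\ell}$ and $\Lambda\ge9$, we obtain
\[
\gamma_0(1-\ip\theta{\theta'})\le\sum_{i<\ell}2b_i\lambda_i+2^{h_\ell}\lambda_\ell
\le2\sqrt{2S}\sum_{i<\ell}\Lambda^i+\Lambda^\ell2^{(h+h_\ell)/2}
\le2\Lambda^\ell S^{\frac12+2^{-\ell-1}}.
\]
Lemma~\ref{lem:convert} now gives the stated bound. For $\ell=\lceil\log_2h\rceil$ we have $S^{2^{-\ell-1}}\le\sqrt2$, which gives the first special case. If $M=S^{o(1)}$, every fixed $\ell$ gives $S^{1/2+2^{-\ell-1}+o(1)}$, so the best choice of $\ell$ gives $S^{1/2+o(1)}$.
\end{proof}

\section{Two-stage simulation of linear sketches}\label{sec:linear}

We may assume $M\le S$, since otherwise direct sampling suffices. Let $\mu$ be the law of $\kappa(i)$ for $i\sim P$. Our goal is to sample the convolution power $\mu^{*S}$.

Let $\nu$ be the law of the difference of two independent samples from $\mu$. For a character $\chi$ of $G$, put
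\[
e_\chi(g)=1-\operatorname{Re}\chi(g)=\tfrac12|1-\chi(g)|^2,\qquad
D_\mu(\chi)=\E_{g\sim\nu}\,e_\chi(g)=1-|\E_\mu\chi|^2\in[0,1].
\]
Let $T_g$ denote translation by $g$ on $\C^G$. For a unit vector $f$ with unitary Fourier transform $\hat f$, define
\[
\cE_\mu(f)=\sum_\chi|\hat f(\chi)|^2D_\mu(\chi)=\tfrac12\E_{g\sim\nu}\|T_gf-f\|^2=\min_u\E_{x\sim\mu}\|T_xf-u\|^2.
\]
We use two standard inequalities for distributions $p,p'$:
\[
\tfrac14\|p-p'\|_1^2\le\|\sqrt p-\sqrt{p'}\|^2\le\mathrm{KL}(p\,\|\,p').
\]

\subsection{Smoothness of convolution powers}

\begin{lemma}\label{lem:smooth}
Let $\mu$ be any distribution on $G$, and let $f_m=\sqrt{\mu^{*(m-1)}}$ for $m\ge1$.
\begin{enumerate}
\item[(a)] We have $\cE_\mu(f_m)\le M/m$.
\item[(b)] For $\tau\in\{1,\frac12,\frac14,\dots\}$, we have
$\displaystyle\E_{g\sim\nu}\max_\chi\frac{e_\chi(g)}{D_\mu(\chi)+\tau}\le32M\log_2\frac2\tau$.
\end{enumerate}
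\end{lemma}
\begin{proof}
(a) Let $X$ be the sum of independent $X_1,\dots,X_m\sim\mu$. Independence gives $\sum_iI(X_i;X)\le H(X)\le M$, with information measured in nats. By symmetry,
\[
\frac Mm\ge I(X_1;X)=\E_{x\sim\mu}\mathrm{KL}\bigl(T_xf_m^2\,\|\,\mu^{*m}\bigr)\ge\E_{x\sim\mu}\bigl\|T_xf_m-\sqrt{\mu^{*m}}\bigr\|^2\ge\cE_\mu(f_m).
\]

(b) Let $r\le\frac12$ be a power of two and let $m=1/(2r)$. If $D_\mu(\chi)\le r$, the mean of $\chi$ under $f_m^2$ has squared modulus $(1-D_\mu(\chi))^{m-1}\ge\frac12$. Translation by $g$ multiplies this mean by $\chi(g)$. Therefore
\[
e_\chi(g)=\tfrac12|1-\chi(g)|^2\le\|T_gf_m^2-f_m^2\|_1^2\le4\|T_gf_m-f_m\|^2.
\]
The right side does not depend on $\chi$, so (a) gives
\[
\E_{g\sim\nu}\max_{\chi:\,D_\mu(\chi)\le r}e_\chi(g)\le16Mr.
\]
This also holds for $r=1$. Assign each $\chi$ to the least $r\in\{\tau,2\tau,\dots,1\}$ with $D_\mu(\chi)\le r$. Then $D_\mu(\chi)+\tau\ge r/2$, so each of the $\log_2(2/\tau)$ scales contributes at most $32M$.
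\end{proof}

\subsection{Constructing the reference}

Call a nonnegative function $\widehat D$ on the characters \emph{$\tau$-accurate for $\mu$} if
\[
|\widehat D(\chi)-D_\mu(\chi)|\le\tfrac12\bigl(D_\mu(\chi)+\tau\bigr)\quad\text{for every }\chi.
\]
Let $\tau_*$ be the power of two in $(\frac M{2S},\frac MS]$.

\begin{lemma}\label{lem:pilot}
With $\widetilde O(M\sqrt S)$ queries, one can output a function that is $\tau_*$-accurate for $\mu$ with probability at least $1-\delta/3$.
\end{lemma}
\begin{proof}
The zero function is $1$-accurate. Given a $2\tau$-accurate $\widehat D$, we construct a $\tau$-accurate one. Define
\[
\alpha(g)=\max\Bigl\{\tau,\ \max_\chi\frac{\tau\,e_\chi(g)}{\widehat D(\chi)+2\tau}\Bigr\}\in[\tau,1],\qquad a=\E_{g\sim\nu}\,\alpha(g).
\]
Accuracy of $\widehat D$ and Lemma~\ref{lem:smooth}(b) imply
\[
\tau\le a\le\tau\Bigl(1+64M\log_2\frac2\tau\Bigr),\qquad \frac{e_\chi(g)}{\alpha(g)}\le\frac{3(D_\mu(\chi)+\tau)}\tau.
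\]
Two queries suffice to draw $g\sim\nu$ coherently and accept it with probability $\alpha(g)$. Use Lemma~\ref{lem:ae} to obtain $\widehat a\in[\frac78a,\frac98a]$, and then to draw
\[
m=\bigl\lceil C_1(\widehat a/\tau)\ln(2|G|/\beta)\bigr\rceil
\]
independent samples $g_1,\dots,g_m$ from $\alpha\nu/a$. Here $C_1$ is a large constant. Allow failure probability $\beta$ for the estimate and $\beta/m$ for each sample. The new function is
\[
\widehat D_{\mathrm{new}}(\chi)=\frac{\widehat a}m\sum_{i=1}^m\frac{e_\chi(g_i)}{\alpha(g_i)}.
\]

The variables $a\,e_\chi(g_i)/\alpha(g_i)$ have mean $D_\mu(\chi)$ and lie in $[0,3(a/\tau)(D_\mu(\chi)+\tau)]$. By Bernstein's inequality and a union bound, with probability at least $1-\beta$ their average is within $(D_\mu(\chi)+\tau)/8$ of the mean for every $\chi$. Together with the error in $\widehat a$, this gives
\[
|\widehat D_{\mathrm{new}}-D_\mu|\le\tfrac18D_\mu+\tfrac9{64}(D_\mu+\tau)\le\tfrac12(D_\mu+\tau).
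\]

The round uses $\widetilde O(\tau^{-1/2}+m/\sqrt a)=\widetilde O(M^{3/2}/\sqrt\tau)$ queries, and we abort if it exceeds this budget. There are $O(\log S)$ rounds, so $\beta=\Theta(\delta/\log S)$ suffices. Summing over $\tau\ge\tau_*$ proves the claim.
\end{proof}

\subsection{Complete simulator and query complexity}

\begin{algorithm}[htbp]
\caption{Two-stage simulation of a linear sketch}\label{alg:linear}
\begin{algorithmic}[1]
\REQUIRE Purified access $U_P$, a sketch $\kappa:[n]\to G$, and parameters $S,\delta$.
\STATE \textbf{Stage I.} Obtain $\widehat D$ from Lemma~\ref{lem:pilot}.
\STATE Choose any distribution $\tilde\mu$ on $G$ for which $\widehat D$ is $\tau_*$-accurate, and abort if there is none. Let $\tilde\nu$ be the law of the difference of two independent samples from $\tilde\mu$.
\STATE Set $t=\lceil\delta^2S/(108M)\rceil$ and $\varphi=\sqrt{\tilde\nu^{*(t-1)}}\in\C^G$.
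\STATE \textbf{Stage II.} Prepare the state $\psi\otimes\theta_S$, defined below, to trace distance $\delta/3$.
\RETURN the result of measuring the accumulator $\C^G$.
\end{algorithmic}
\end{algorithm}

Let $\psi=U_P\ket0$ and $\theta_0=\varphi$. Obtain $\Xi_j$ from $\theta_{j-1}\otimes\psi$ by adding $\kappa(i)$ to the accumulator, controlled on the label $i$ of the new copy. Obtain $\theta_j$ from $\Xi_j$ by applying $W$ to that copy.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Condition on the success of Stage I, and restrict the set of oracles to those whose $\mu$ makes $\widehat D$ $\tau_*$-accurate. The vector $\varphi$ is now fixed. For every such oracle, $D_\mu+\tau_*$ and $D_{\tilde\mu}+\tau_*$ are within a factor of $3$ of each other.

\textbf{Error bound.} The labels remain in their registers up to isometries, so measuring the accumulator of $\theta_S$ gives the law $\varphi^2*\mu^{*S}$. Let $f=\sqrt{\mu^{*(S-1)}}$. Since $\E_{\tilde\nu}\chi=1-D_{\tilde\mu}(\chi)$, Lemma~\ref{lem:smooth}(a) gives
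\begin{align*}
\E_{g\sim\varphi^2}\|T_gf-f\|^2
&=2\sum_\chi|\hat f(\chi)|^2\bigl(1-(1-D_{\tilde\mu}(\chi))^{t-1}\bigr)\\
&\le6(t-1)\bigl(\cE_\mu(f)+\tau_*\bigr)\le\frac{12(t-1)M}S\le\frac{\delta^2}9.
\end{align*}
Hence $\varphi^2*\mu^{*(S-1)}$ and $\mu^{*(S-1)}$ have total variation distance at most $\delta/3$. Convolving with $\mu$ does not increase it. Stage I and the state preparation each add at most $\delta/3$.

\textbf{Query complexity.} Translations preserve the distribution of the accumulator in the Fourier basis. In the branch $\chi$, the new copy has overlap of modulus $|\E_\mu\chi|$ with $\psi$ after the addition. Its damage in $\Xi_j$ is therefore $\cE_\mu(\varphi)$ for every $j$. We have $D_{\tilde\mu}\le1-(1-D_{\tilde\mu})^2=D_{\tilde\nu}$. Lemma~\ref{lem:smooth}(a), applied to $\tilde\nu$, and $t\le S$ then yield
\[
\cE_\mu(\varphi)\le3\bigl(\cE_{\tilde\nu}(\varphi)+\tau_*\bigr)\le\frac{6M}t.
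\]
The addition is a fixed unitary, so $\ip{\Xi_j}{\Xi_j'}=c\ip{\theta_{j-1}}{\theta_{j-1}'}$. Lemma~\ref{lem:repair}(a) with $N=\lambda=1$ gives
\[
\gamma_0\bigl(c\ip{\theta_{j-1}}{\theta'_{j-1}}-c\ip{\theta_j}{\theta_j'}\bigr)\le8\sqrt{6M/t}.
\]
Summing over $j$ and adding $\gamma_0(1-c)\le1$, we obtain
\[
\gamma_0\bigl(1-c\ip{\theta_S}{\theta_S'}\bigr)\le1+8S\sqrt{6M/t}=O(M\sqrt S/\delta).
\]
By Lemma~\ref{lem:convert}, Stage II uses $O(\delta^{-3}M\sqrt S)$ queries. Adding the cost of Stage I completes the proof.
\end{proof}

\section{Lower bound and applications}

\begin{proposition}\label{prop:lower}
For all sufficiently large $S$ and all $\log_2(S+1)\le M\le S$, some linear sketch of width $M$ requires $\Omega(\sqrt{SM}/\log S)$ queries to simulate with error $\frac15$. When $S$ is a power of two, the same holds for merge trees.
\end{proposition}
\begin{proof}
Let $m=\lfloor M/\log_2(S+1)\rfloor$ and $N=\lfloor S/(m\ln(10m))\rfloor$. Both are at least one. For $x\in\{0,1\}^{m\times N}$, let $P$ be uniform on the triples $(i,j,x_{ij})$. One query to $x$ implements $U_P$ or its inverse. Take $G=\mathbb Z_{S+1}^m$, and let $\kappa(i,j,y)$ be $y$ times the $i$-th unit vector.

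With probability at least $9/10$, the $S$ samples contain a one from every nonzero row of $x$. The output of the sketch then determines the parity of the number of nonzero rows. A simulator therefore computes $\mathrm{PARITY}_m\circ\mathrm{OR}_N$ with probability at least $7/10$. By the composition theorem for the adversary bound~\cite{HLS}, this requires $\Omega(m\sqrt N)=\Omega(\sqrt{SM}/\log S)$ queries. Finally, addition in $G$ is a merging rule.
\end{proof}

\paragraph{Order-invariant streaming algorithms.}
The reduction below is essentially that of~\cite{FMSSS}.

\begin{corollary}\label{cor:sym}
Let $S\ge4$ be a power of two, and let $F$ be a symmetric function on $[n]^S$ computed by a deterministic one-pass algorithm with $M$ bits of memory. Then $F(i_1,\dots,i_S)$, for independent $i_j\sim P$, can be sampled within the bounds of Theorem~\ref{thm:tree}.
\end{corollary}
\begin{proof}
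For strings of equal length, write $u\sim u'$ if $F(uw)=F(u'w)$ for every $w$ of complementary length. Strings that lead to the same memory state are equivalent, so each length has at most $2^M$ classes. If $u\sim u'$ and $v\sim v'$, symmetry gives
\[
F(uvw)=F(u'vw)=F(vu'w)=F(v'u'w)=F(u'v'w).
\]
The classes of $u$ and $v$ thus determine the class of $uv$. This defines a merge tree of width $M$ whose root determines $F$.
\end{proof}

\paragraph{Entropy and distance.}
Gao, Xiong and Li~\cite{GXL} single out R\'enyi entropy and $\ell_1$ distance as further targets. Both have small linear sketches. For fixed $0<q\le2$ and fixed $\eta>0$, a random linear sketch of width $\operatorname{polylog}(nS)$ recovers $\|v\|_q$ to relative error $\eta$ with probability $0.99$, for any given $v\in\{-S,\dots,S\}^n$~\cite{Ind,KNW}.

For fixed $q<1$, the empirical power sum of $O(n^{1/q})$ samples gives the R\'enyi entropy to constant additive error~\cite{AOST}. Theorem~\ref{thm:linear} therefore recovers the $\widetilde O(n^{1/(2q)})$ bound of~\cite{WZL}. For two distributions $P_1,P_2$, let $v$ be the difference of their histograms with $S=O(n/\varepsilon^2)$. This estimates $\|P_1-P_2\|_1$ to error $\eta\|P_1-P_2\|_1+\varepsilon$ with $\widetilde O(\sqrt n/\varepsilon)$ queries. We do not claim these two rates as new. They show that the general simulator reaches them with no problem-specific quantum step.

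\paragraph{Lower bounds for summaries.}
Theorem~\ref{thm:tree} also turns query lower bounds into sample lower bounds for summaries, including quantum ones. Deciding whether a map $[2n-2]\to[n]$ is onto takes $\Omega(n)$ quantum queries~\cite{BM}. Equivalently, the task is to decide whether the distribution of its values has full support, and $O(n\log n)$ samples suffice for that. Applying Theorem~\ref{thm:tree} with each fixed $\ell$ shows that a merge tree of width $n^{o(1)}$ needs $n^{2-o(1)}$ samples to solve it with error $\frac14$.

\section{Discussion}

Every merge tree of width $S^{o(1)}$ can be simulated with $S^{1/2+o(1)}$ queries, and every linear sketch of width $M$ with $\widetilde O(M\sqrt S)$ queries. For estimators in these classes, a near-quadratic query speedup follows from the sample-based algorithm alone.

Three questions are left. First, is $\widetilde O(\sqrt{SM})$ achievable, even for linear sketches? Second, our recursion needs the nodes on a level to use the same rule, so that they can share one pool. We do not know whether this condition can be dropped. Third, the fixed unitaries and the classical choices in our algorithms need not be efficiently computable, and it would be useful to identify the summaries that admit a time-efficient simulation.

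\begin{thebibliography}{99}
\small
\bibitem{AR} S. Aaronson and G. Rothblum. Gentle measurement of quantum states and differential privacy. STOC 2019.
\bibitem{AS} S. Aaronson and Y. Shi. Quantum lower bounds for the collision and the element distinctness problems. \emph{J. ACM}, 2004.
\bibitem{AOST} J. Acharya, A. Orlitsky, A. T. Suresh and H. Tyagi. Estimating R\'enyi entropy of discrete distributions. \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem{ACHPWY} P. Agarwal, G. Cormode, Z. Huang, J. Phillips, Z. Wei and K. Yi. Mergeable summaries. \emph{ACM Trans. Database Syst.}, 2013.
\bibitem{vA} J. van Apeldoorn. Quantum probability oracles \& multidimensional amplitude estimation. TQC 2021.
\bibitem{AdW} S. Apers and R. de Wolf. Quantum speedup for graph sparsification, cut approximation and Laplacian solving. FOCS 2020.
\bibitem{BKLM} A. Basu, P. Kothari, Y. P. Liu and R. Meka. Sparsifying Cayley graphs on every group. Preprint, 2025.
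\bibitem{BM} P. Beame and W. Machmouchi. The quantum query complexity of $\mathrm{AC}^0$. \emph{Quantum Inf. Comput.}, 2012.
\bibitem{Bel} A. Belovs. Variations on quantum adversary. arXiv:1504.06943.
\bibitem{BY} A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003.
\bibitem{BDKY} I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin. Disorder, entropy and harmonic functions. \emph{Ann. Probab.}, 2015.
\bibitem{Bla} G. Blanc. Subsampling suffices for adaptive data analysis. STOC 2023.
\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305, 2002.
\bibitem{CGLWW} K. Chen, M. Gao, T. Li, Q. Wang and X. Wang. Quantum multi-level estimation of functionals of discrete distributions. ICALP 2026; arXiv:2605.03685.
\bibitem{CWZ} K. Chen, Q. Wang and Z. Zhang. A list of complexity bounds for property testing by quantum sample-to-query lifting. arXiv:2512.01971.
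\bibitem{COPW} S. Chen, R. O'Donnell, A. Pelecanos and J. Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686.
\bibitem{CYH} G. Chiribella, Y. Yang and C. Huang. Universal superreplication of unitary gates. \emph{Phys. Rev. Lett.}, 2015.
\bibitem{CHJ} A. Cornelissen, Y. Hamoudi and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. STOC 2022.
\bibitem{Far} E. Farhi, D. Gosset, A. Hassidim, A. Lutomirski, D. Nagaj and P. Shor. Quantum state restoration and single-copy tomography for ground states of Hamiltonians. \emph{Phys. Rev. Lett.}, 2010.
\bibitem{FMSSS} J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein and Z. Svitkina. On distributing symmetric streaming computations. \emph{ACM Trans. Algorithms}, 2010.
\bibitem{GXL} C. Gao, Z. Xiong and L. Li. Quantum Tsallis entropy estimation: near-optimal bounds and high-precision improvements. arXiv:2610.22983.
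\bibitem{HLS} P. H{\o}yer, T. Lee and R. \v{S}palek. Negative weights make adversaries stronger. STOC 2007.
\bibitem{Ind} P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{J. ACM}, 2006.
\bibitem{KNW} D. Kane, J. Nelson and D. Woodruff. On the exact space complexity of sketching and streaming small norms. SODA 2010.
\bibitem{KO} R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. SODA 2023.
\bibitem{LS} M. Langberg and L. Schulman. Universal $\varepsilon$-approximators for integrals. SODA 2010.
\bibitem{TWZ} E. Tang, J. Wright and M. Zhandry. Conjugate queries can help. arXiv:2510.07622.
\bibitem{WZ} Q. Wang and Z. Zhang. Quantum lower bounds by sample-to-query lifting. \emph{SIAM J. Comput.}, 2025.
\bibitem{WZL} X. Wang, S. Zhang and T. Li. A quantum algorithm framework for discrete probability distributions with applications to R\'enyi entropy estimation. \emph{IEEE Trans. Inf. Theory}, 2024.
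\bibitem{Zha} M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO 2019.
\bibitem{Zhao} H. Zhao, A. Zlokapa, H. Neven, R. Babbush, J. Preskill, J. McClean and H.-Y. Huang. Exponential quantum advantage in processing massive classical data. arXiv:2604.07639.
\end{thebibliography}

\end{document}
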